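# Efficient and Strategyproof Multi-Type Resource Allocation with CP-net Preferences Is Sequential Dictatorship

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the sd-efficient and sd-strategyproof mechanisms for multi-type resource allocation problems (MTRAs) with $n$ agents, $p\ge2$ types, and $n$ divisible items per type. When agents may report any acyclic CP-net, these mechanisms are exactly the sequential dictatorships. In particular, they never split an item. The result holds for every $n$ and assumes no non-bossiness, neutrality, invariance, or decomposability. We extend it to every domain of partial orders that contains the acyclic CP-nets, and determine which of these domains admit such a mechanism.

## Introduction

A research institute has two types of divisible resources, instruments and technicians, and every project needs one full-time unit of each. Which technician a project wants may depend on which instrument it gets. Time can be shared in any proportions, so there seems to be ample room for compromise. *Can the institute use that room without sacrificing efficiency or rewarding false reports?*

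Wang et al. (2020) model such situations as divisible MTRAs with partial preferences, and compare allocations by stochastic dominance (sd). Under acyclic CP-net preferences, their multi-type probabilistic serial (MPS) and multi-type general dictatorship (MGD) mechanisms are sd-efficient, while multi-type random priority (MRP) is sd-strategyproof. None of the three has both properties. They leave open the design of further desirable mechanisms.

With one type, the two properties leave considerable freedom. Top trading cycles satisfies both, and so does random priority for $n\le3$. The impossibility theorem of Bogomolnaia and Moulin (2001) needs a fairness axiom and at least four agents.

**Our Contributions.** We show that this freedom disappears when there are at least two types and preferences may be conditional. Table 1 summarizes the results. For every $n$ and every $p\ge2$, we prove in:

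- Theorem 1, that under acyclic CP-nets a mechanism is sd-efficient and sd-strategyproof if and only if it is a sequential dictatorship. CP-nets with at most one dependency edge already force this conclusion.
- Theorem 2, that the same characterization holds on every domain of partial orders containing all acyclic CP-nets.

**Table 1:** Mechanisms that are both sd-efficient and sd-strategyproof. The row marked † is known.

| Setting | Mechanisms |
|---|---|
| $p=1$, linear orders † | include top trading cycles, and random priority if $n\le3$ |
| $p\ge2$, independent CP-nets | include using a different serial dictatorship for each type |
| $p\ge2$, acyclic CP-nets | exactly the sequential dictatorships |
| $p\ge2$, any larger domain of partial orders | exactly the sequential dictatorships, when these exist |

**Discussions.** Dictatorship theorems for allocation usually assume *non-bossiness*: an agent who does not change her own allocation cannot change anyone else's. This lets a proof simplify reports while keeping the outcome fixed. We have no such control, and our outcomes need not even be lotteries over discrete assignments.

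Instead we track one fact, that a given agent cannot obtain the whole of some item. We show that this fact survives a sequence of changes ending at a profile without conflicts among the other agents. At those profiles, pairwise contests identify a dictator.

## Related Work

The closest results concern indivisible items and linear orders. Monte and Tumennasan (2015) show that strategyproof, Pareto efficient and non-bossy rules for multiple markets are sequential dictatorships. Mackin and Xia (2016) characterize serial dictatorships by strategyproofness, non-bossiness and type-wise neutrality. For multiple assignment, Pápai (2001) and Hatfield (2009) also assume non-bossiness, and Root and Ahn (2020) assume group strategyproofness.

Gibbard (1977) and Hylland (1980) prove dictatorship theorems for randomized voting, and Zhou (1991) proves one for two-agent exchange economies. For random assignment with one type, Alva, Heo and Manjunath (2024) obtain a characterization from a stronger efficiency notion and several auxiliary axioms, including non-bossiness. Guo et al. (2021) show that sd-efficiency, sd-envy-freeness and decomposability conflict in MTRAs with linear orders. We know of no earlier characterization of fractional MTRA mechanisms by efficiency and strategyproofness alone.

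Two of our tools are borrowed. Lemma 1(a) is a form of Gibbard's (1977) localization property. The alternating sum in Lemma 5 is the cubical-array device used by Walker (1980) to study budget balance.

### CP-net Preferences

CP-nets were introduced by Boutilier et al. (2004). Sikdar et al. (2021) characterize deterministic strategyproof and non-bossy MTRA mechanisms under lexicographic extensions of CP-nets with a common importance order. Like Wang et al. (2020), we use the partial order induced by the CP-net itself.

## Preliminaries

An MTRA has $n$ agents and $p$ disjoint sets $D_1,\dots,D_p$ of $n$ items each. Every item has unit supply. A *bundle* is an element of $\mathcal D=D_1\times\dots\times D_p$. A *box* is a product of nonempty subsets of the $D_t$. It is *square* if these subsets have equal size.

**Partial Preferences.** A preference is a strict partial order $\succ$ on $\mathcal D$, with upper contour sets $U(\succ,x)=\{x\}\cup\{y:y\succ x\}$. A bundle is *best* in a box if it is preferred to every other bundle there. A *domain* is a finite set of admissible reports, each specifying a preference.

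**Acyclic CP-nets.** An acyclic CP-net consists of an acyclic directed graph on the types and a table for each type $t$. The table has one *row* for each choice of items of the parent types, and each row ranks $D_t$. An *improving flip* replaces one item of a bundle by a better item according to the applicable row. We have $x\succ y$ if improving flips lead from $y$ to $x$.

A type without parents is a *root*. A net without edges is *independent*. All CP-nets below are acyclic.

**Fact 1** (Wang et al. 2020, Proposition 1). *An acyclic CP-net has a best bundle in every box.*

**Assignments and Mechanisms.** An assignment gives each agent nonnegative shares of bundles summing to one, and uses exactly one unit of each item. An agent's share of an item is her total share of the bundles containing it. She *holds* an item or bundle if her share is positive. A mechanism maps profiles of reports to assignments.

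**Desirable Properties.** One allocation *stochastically dominates* another under $\succ$ if it gives at least as large a share to every set $U(\succ,x)$. A mechanism is:

1. **sd-efficient** if, at every profile, no different assignment stochastically dominates its output for all agents;
2. **sd-strategyproof** if each agent's allocation under truthful reporting stochastically dominates her allocation under any other report, whatever the others report.

## Sequential Dictatorships for MTRAs with Partial Preferences

A *picking rule* names an agent who has not yet picked, as a function of the reports of those who have. In particular, the first picker is fixed.

> **Algorithm 1: Sequential dictatorship**
>
> Repeat $n$ times:
> 1. Let $j$ be the agent named by the picking rule.
> 2. Give $j$ one whole unit of her best bundle in the box of remaining items.
> 3. Remove $j$ and these items.

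A mechanism is a *sequential dictatorship* if it is computed by Algorithm 1 for some picking rule. This includes the requirement that the best bundle in line 2 always exists, which Fact 1 guarantees for CP-nets.

**Proposition 1.** *Every sequential dictatorship is sd-efficient and sd-strategyproof.*

*Proof.* An agent's box does not depend on her report. If an upper contour set meets the box, it contains her best bundle there. This gives sd-strategyproofness.

A dominating assignment must give the first picker all of her pick. The second picker is then confined to her box, so she too must receive all of her pick. By induction the two assignments coincide. ∎

**Example 1.** Take two agents and two types $\{a,a'\}$ and $\{b,b'\}$. Each of the following orders is induced by a CP-net with one edge. The first type is the root of $P$ and $Q$, and the second is the root of $Q'$.

$$
\begin{aligned}
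P&:\ ab\succ ab'\succ a'b'\succ a'b,\\
Q&:\ ab'\succ ab\succ a'b\succ a'b',\\
Q'&:\ a'b\succ ab\succ ab'\succ a'b'.
\end{aligned}
$$

MRP averages over the two picking orders. At $(Q,P)$ it gives agent 1 half of $ab'$ and half of $a'b'$, and gives agent 2 half of $ab$ and half of $a'b$. Both gain by exchanging their second halves.

If the mechanism makes this exchange, then an agent 1 with true preference $Q'$ can raise her share of her three best bundles from $1/2$ to $1$ by reporting $Q$.

## Characterization under Acyclic CP-net Preferences

**Theorem 1.** *Let $p\ge2$, and let the domain be any set of acyclic CP-nets containing all those with at most one edge. A mechanism is sd-efficient and sd-strategyproof if and only if it is a sequential dictatorship.*

Fix a mechanism with both properties. A *stage* fixes the reports of some departed agents, each of whom receives a fixed whole bundle whatever the others report. Suppose $m\ge2$ agents remain, together with $m$ items of each type. Within a stage, "agent", "item" and "bundle" refer to remaining ones, and "best" refers to the remaining box.

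Reports still rank departed items, and the mechanism may use this information. Whenever we construct a CP-net, we put the departed items at the bottom of every row in a fixed order. A report is *plain* if it has this form and is independent.

Let $R$ be a profile of the agents other than $i$. Agent $i$ is *blocked* at $R$ if there is an item of which no report gives her the whole unit. Otherwise she is *free*. The profile $R$ is *spread* if its reports are plain and their best bundles are pairwise disjoint.

**Proposition 2.** *In the setting of Theorem 1, at any stage, an agent who is blocked at some profile is blocked at some spread profile.*

The proof uses an agent's share of an item of one type to gain freedom to change her rankings of the other types. Counting the agents for whom this is possible shows that conflicts can always be reduced.

**Proposition 3.** *In the setting of Theorem 1, at any stage, some agent is free at every spread profile.*

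Here the tension in Example 1 shows that a contest between two agents has an outright winner. We then show that the resulting tournament is transitive and that its top agent does not depend on the profile. The Appendix contains all omitted proofs.

*Proof of Theorem 1.* Sufficiency is Proposition 1. For necessity, Propositions 2 and 3 show that every stage has an agent $i$ who is free at all profiles. By Lemma 1(b) in the Appendix, she always receives all of her best bundle. Name her as the next picker.

Each report of $i$ defines a new stage with one agent fewer. Start with no departed agents and repeat. The last agent receives the only remaining bundle. ∎

**Corollary 1.** *On these domains, with $n,p\ge2$, no sd-efficient and sd-strategyproof mechanism ever splits an item. Whenever all agents report the same independent CP-net, one receives her best bundle and another her worst. Hence equal treatment of equals is impossible.*

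**Remark 1.** The hypotheses matter. The case $p=1$ appears in Table 1. On independent CP-nets alone, one can allocate each type by its own fixed picking order, and the proof of Proposition 1 applies type by type. If sd-efficiency is replaced by ex-post-efficiency, MRP is a counterexample.

## Characterization under General Partial Preferences

Allowing more reports could create new mechanisms, because those reports might change who has priority. The next theorem rules this out.

**Theorem 2.** *Let $p\ge2$, and let each agent's domain be any set of partial orders containing all acyclic CP-nets. A mechanism is sd-efficient and sd-strategyproof if and only if it is a sequential dictatorship.*

**Corollary 2.** *For $p\ge2$, a common domain containing all acyclic CP-nets admits an sd-efficient and sd-strategyproof mechanism if and only if each of its preferences has a best bundle in every square box.*

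*Proof.* Under this condition any fixed picking order works. Conversely, by reporting suitable independent CP-nets, the early pickers can leave any given square box. Every report of the next picker must have a best bundle in it. ∎

**Remark 2.** Stochastic dominance is often defined using all upward-closed sets. Both theorems remain true if that definition is used in either or both axioms. Necessity uses only strategyproofness on upper contour sets and the absence of the trading cycles defined in the Appendix. Proposition 1 holds under either definition.

## Conclusion and Future Work

With at least two types, on any domain containing the acyclic CP-nets, sd-efficiency and sd-strategyproofness leave only sequential dictatorships. A mechanism that shares even one item at one profile must give up one of the two properties.

Our theorems do not cover domains consisting only of linear orders, or CP-nets restricted to a common order of the types. Characterizing the ex-post-efficient and sd-strategyproof mechanisms, a class that includes MRP, is another direction for future work.

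## Appendix

### Basic Lemmas

Fix a stage of an sd-efficient and sd-strategyproof mechanism. An agent *loves* item $c$ if she reports a CP-net in which the type of $c$ is a root and $c$ is its first remaining item.

Given the others' reports and a set $S$ of items of one type, let $v_j(S)$ be the largest total share of $S$ that $j$ can obtain. Write $v_j(c)$ for $v_j(\{c\})$.

**Lemma 1.** *Fix the reports of all agents but $j$.*

*(a) If $t$ is a root of her CP-net and $S$ is an initial segment of its ranking, her share of $S$ is $v_j(S)$. Thus, among reports with root $t$, her share of a type-$t$ item depends only on the set of items ranked above it.*

*(b) A report with best bundle $x$ maximizes her share of $x$. That share is one if $v_j(o)=1$ for every $o\in x$.*

*Proof.* (a) Extend $S$ by the departed items ranked above its last member. The bundles in $\mathcal D$ with type-$t$ item in this extended set form a box closed under improving flips. Applying Fact 1 with all rows reversed gives a worst bundle $y$ in this box. The box is therefore $U(\succ,y)$, and sd-strategyproofness applies. The share of a single item is the difference between the shares of two initial segments.

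(b) The only remaining bundle in $U(\succ,x)$ is $x$, which gives the first statement. For the second, by (a), a plain report with best bundle $x$ obtains each item of $x$ entirely. ∎

A *trading cycle* consists of distinct agents, one held bundle for each, and a type $t$, such that every agent improves her bundle by taking the type-$t$ item of the next agent's bundle. Exchanging a small equal amount along such a cycle contradicts sd-efficiency.

**Lemma 2.**

*(a) Let $W$ be a proper subset of the items of type $t$, each loved by some agent. An agent $k$ who ranks $W$ at the bottom of every row of type $t$ holds no item of $W$.*

*(b) Let the agents of a set $G$ love distinct items of type $t$, and let $c$ be another item of that type. Suppose every agent outside $G$ either loves $c$ or holds none of the type-$t$ items loved by $G$. Then no member of $G$ holds $c$.*

*Proof.* (a) Choose one lover for each item of $W$. Suppose $k$ holds $c_0\in W$. The lover of $c_0$ lacks part of it, so she holds another item $c_1$. If $c_1\in W$, its lover in turn holds another item, and so on. Either an item recurs, giving a trading cycle among lovers, or the sequence leaves $W$, giving a trading cycle through $k$.

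(b) A member of $G$ who holds $c$ lacks part of her loved item, so another agent holds that item. If this agent is in $G$, she too lacks part of her loved item, and we continue. Either an agent recurs, or we reach an agent outside $G$, who must love $c$. Both cases give a trading cycle. ∎

Let $o$ have type $s$, let $c$ have type $t\ne s$, and let $\pi$ rank type $t$. An *$(o,c,\pi)$-probe* is a CP-net with the single edge $s\to t$ that loves $o$, ranks $c$ first in row $o$, and uses $\pi$ in all other rows. Its best bundle contains $o$ and $c$.

**Lemma 3.** *Suppose $i$ reports an $(o,c,\pi)$-probe, and $S$ is an initial segment of $\pi$ with $v_i(S)=1$. Then every bundle she holds contains $o$ or an item of $S$.*

*Proof.* Let $y$ consist of the last item of $S$ and the last item of every other type. Since $m\ge2$, it does not contain $o$. Flipping type $t$ first and the other types afterwards shows that $U(\succ,y)$ contains every bundle with an item of $S$. Hence her share of $U(\succ,y)$ is one. The set of bundles containing $o$ or an item of $S$ contains $y$ and is closed under improving flips, so it contains $U(\succ,y)$. ∎

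### Proof of Proposition 2

Fix $i$. We prove a slightly more general statement for use in Theorem 2. Divide the other agents into a set $J$, whose reports range over the CP-nets in the domain, and a set $K$ of *bystanders* with fixed reports. Assume that, whenever $i$ and the members of $J$ report CP-nets:

- **(B1)** No bystander holds an item of $i$'s best bundle.
- **(B2)** If a member of $J$ switches between two CP-nets that both love $c$, no bystander's share of $c$ changes.

Proposition 2 is the case $K=\emptyset$. Throughout this proof, "profile" and "spread" refer to the reports of $J$.

Let $L_t$ be the set of type-$t$ items loved by members of $J$, and call the other items *unloved*. Since $|J|<m$, each type has an unloved item. For a member of $J$ with root $t$, an item of $L_t$ is *live* if she ranks it above some unloved item. Lemma 2(a) gives:

> $(*)$ A member of $J$ with root $t$ holds no item of $L_t$ that is not live for her.

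A type is *blocked* if it contains an item $o$ with $v_i(o)<1$. A member of $J$ *absorbs* $c$ if she holds $c$ when $i$ reports some CP-net whose best bundle contains $c$.

**Lemma 4.** *Let $c$ have type $t$.*

*(a) Suppose $j$ absorbs $c$. Then $i$ is blocked after $j$ switches to any plain report that loves $c$. If $t$ is a root for $j$, the same holds for any plain report with the same items above $c$.*

*(b) If a type other than $t$ is blocked, every $c\in L_t$ has an absorber.*

*Proof.* (a) By Lemma 1(a), $j$ still holds $c$ against the same report of $i$. So $i$ does not receive all of her best bundle, and is blocked by Lemma 1(b).

(b) Let $S$ consist of the type-$t$ items other than $c$. By ranking $c$ last, $i$ avoids it, by Lemma 2(a). Thus $v_i(S)=1$. Choose $o$ of another type with $v_i(o)<1$, and let $i$ report an $(o,c,\pi)$-probe with $c$ last in $\pi$. She holds a bundle without $o$, and by Lemma 3 this bundle does not contain $c$. So someone else holds $c$, and by (B1) that agent is in $J$. ∎

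Call $t$ *usable* if another type is blocked, or if $t$ is a root for every member of $J$.

Suppose each member of $J$ has been given *target* rankings for the types other than $t$. She is *settled* if her report is plain and has those rankings. Her *$c$-revision* is the plain report with her target rankings and the following ranking of type $t$:

- If $t$ is a root for her, keep its ranking down to and including $c$. Then list the other unloved items, followed by the other loved items, each group in its old order.
- Otherwise, use any ranking with $c$ first.

Revisions at $c\in L_t$ leave $L_t$ unchanged. If an agent has a live item below $c$, her $c$-revision has fewer live items of type $t$.

**Lemma 5.** *Suppose $i$ is blocked at $R$, type $t$ is usable, and fewer than $|L_t|$ agents are settled. Then there are $c\in L_t$ and a nonempty $X\subseteq J$ such that $i$ is still blocked after all members of $X$ make their $c$-revisions. Moreover, $c$ is live for every member of $X$ with root $t$, and every settled member of $X$ loses a live item.*

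*Proof.* Choose $c\in L_t$ that is not the last live item of any settled agent. If another type is blocked, let $X$ consist of one absorber of $c$, and apply Lemma 4 and $(*)$.

Otherwise $t$ is blocked and is a root for all of $J$. Let $A$ be the set of agents for whom $c$ is live. It contains a lover of $c$. For $X\subseteq A$, let $R^X$ be the profile in which the members of $X$ have made their $c$-revisions.

Fix a plain report for $i$ as follows. If $v_i(c)<1$ at $R$, rank $c$ first. Otherwise choose $o$ of type $t$ with $v_i(o)<1$, and rank $o$ first and $c$ second. At every profile where $i$ is free, her share of $c$ equals the same constant $\kappa$, namely $1$ in the first case and $0$ in the second. At $R$ it differs from $\kappa$, being $v_i(c)$ and $1-v_i(o)$, respectively.

Write $g_j(X)$ for agent $j$'s share of $c$ at $R^X$. For every $j\ne i$,

$$\sum_{X\subseteq A}(-1)^{|X|}g_j(X)=0.$$

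There are three cases:

- If $j\in J\setminus A$, then $g_j=0$ by $(*)$.
- If $j\in A$, then $g_j(X)$ does not depend on whether $j\in X$, by Lemma 1(a).
- If $j\in K$, then $g_j(X)$ does not depend on whether a fixed lover of $c$ is in $X$, by (B2).

The shares of $c$ sum to one and $A\ne\emptyset$. Therefore

$$\sum_{X\subseteq A}(-1)^{|X|}\bigl(g_i(X)-\kappa\bigr)=0.$$

The term for $X=\emptyset$ is nonzero, so another term is nonzero too. For that $X$, agent $i$ is blocked at $R^X$. ∎

Among the profiles at which $i$ is blocked, call one *optimal* if it lexicographically:

1. minimizes the number of non-plain reports;
2. maximizes $\sum_t|L_t|$;
3. minimizes the total number of live items of the plain agents.

**Claim 1.** *At an optimal profile, if $t$ is usable and $t'\ne t$, then $|L_t|\le|L_{t'}|$. The inequality is strict if some item of type $t'$ has two lovers or a non-plain lover.*

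*Proof.* Choose one lover as *representative* of each item of $L_{t'}$, with one exception: if some item has several lovers, choose one such item $z$ and give it no representative. There are at most $m-|L_{t'}|$ non-representatives. We can therefore give them target rankings of type $t'$ that begin with distinct unloved items.

Representatives keep their rankings of $t'$ as targets. In types other than $t,t'$, plain agents keep their rankings and other agents have arbitrary targets. The settled agents are exactly the plain representatives.

Suppose there are fewer than $|L_t|$ of them, and apply Lemma 5.

- If $X$ contains a non-plain agent, criterion 1 improves.
- If $X$ contains only plain agents, including a non-representative, criterion 2 improves. Each revised non-representative adds a new item to $L_{t'}$. Only $z$ can be lost, and only if at least two items are added.
- Otherwise all members of $X$ are settled, and criterion 3 improves.

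In each case the earlier criteria are unchanged, contradicting optimality. So there are at least $|L_t|$ plain representatives, which proves both statements. ∎

**Claim 2.** *At an optimal profile, every type is usable.*

*Proof.* Suppose type $s$ is not usable at an optimal profile $R^0$. Then $s$ is the only blocked type, and $s$ is not a root for some $k\in J$. In particular $k$ is not plain. Let $t$ be one of her roots and $z$ her loved item of that type. Since $t$ is usable, $|L_t|\le|L_s|$.

Let $\mathcal O$ be the set of optimal profiles at which $k$ has the same report, and every agent loves the same items, as at $R^0$. Type $t$ is not blocked at any profile in $\mathcal O$. Otherwise $s$ would be usable there, and Claim 1 would give $|L_s|<|L_t|$. So some other type is blocked, and every item of $L_t$ has an absorber.

We now consider only items of type $t$. Call a loved item *shared* if it has several lovers. Otherwise call its lover a *sole lover*. At any profile in $\mathcal O$, Lemma 4(a) gives the following for an absorber of $c\in L_t$:

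- She is plain, by criterion 1.
- Item $c$ is her last live item. It is live by $(*)$, and if it were not last, her $c$-revision with her other rankings unchanged would improve criterion 3.
- If her loved item is shared, it is $c$. Otherwise she could rank $c$ first, followed by all unloved items. This would preserve $L_t$ and improve criterion 3.

Thus each agent absorbs at most one loved item, and unshared items are absorbed only by sole lovers. There are equally many unshared items and sole lovers. Hence every sole lover absorbs an unshared item, is plain, and absorbs no shared item. It follows that $z$ is shared and that its absorbers love it.

Fix an unloved item $u$. Consider the sole lovers one at a time. If $u$ is below her last live item, move it to the last position among her unloved items. She absorbs her last live item at the current profile, so Lemma 4(a) keeps us in $\mathcal O$.

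Next take an absorber $h$ of $z$. Her only live item is $z$, so moving $u$ to second place in her ranking also keeps us in $\mathcal O$.

At the resulting profile, choose $o$ of another type with $v_i(o)<1$. Let $i$ report an $(o,u,\pi)$-probe with $z$ first in $\pi$. Since $v_i(z)=1$, Lemma 3 shows that she holds $z$. She therefore lacks part of $u$, and by (B1) some $q\in J$ holds $u$.

Every such $q$ is a plain sole lover, since otherwise making her a plain lover of $u$ would improve criterion 1 or 2. She has no live item below $u$, since otherwise her $u$-revision with her other rankings unchanged would improve criterion 3. By construction, $u$ is then her last unloved item.

Agent $h$ is not a sole lover, so she holds none of $u$. She lacks part of $z$, and by $(*)$ she holds no other loved item. She therefore holds an unloved item $e\ne u$. But $h$ prefers $u$ to $e$, while $q$ prefers $e$ to $u$. This is a trading cycle. ∎

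By Claims 1 and 2, at an optimal profile all sets $L_t$ have the same size. The strict part of Claim 1 then shows that no item has two lovers or a non-plain lover. Every acyclic CP-net loves some item, so the profile is spread. This proves Proposition 2, including the version with bystanders. ∎

### Proof of Proposition 3

There are no bystanders in this proof. At a spread profile for $i$, each type has exactly one unloved item $o$, and $v_i(o)=1$ by Lemma 2(a). It remains to study the loved items.

**Lemma 6.** *Fix plain reports with pairwise disjoint best bundles for all agents but $i,j$. Let $E$ be the box formed by the two unused items of each type. There is $\alpha\in\{0,1\}$ with the following property. If $j$ makes a plain report with best bundle $x\in E$, then $v_i(o)=\alpha$ for all $o\in x$. With the roles reversed, the value is $1-\alpha$.*

*Proof.* First let $i,j$ use only CP-nets that rank the items of $E$ first in every row. By Lemma 2(a), they share exactly those items. If they love different items of a type, each receives her own, since otherwise they could trade.

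If both love $o$, let $\alpha(o)$ be $i$'s share of it. By Lemma 1(a), neither agent changes this number by switching to another such report that loves $o$. So it is well defined.

Choose two types, with items $\{a,a'\}$ and $\{b,b'\}$ in $E$. Make every other type an isolated root in which $i,j$ love different items, and omit those types from the notation. We use the nets $P,Q,Q'$ of Example 1, and write $[x]$ for a plain report with best bundle $x$.

If one report is plain and the two best bundles are disjoint, each agent receives her best bundle. Indeed, the root type of the other net is allocated without conflict. Only its top row then matters, so the second type has no conflict either.

*The function $\alpha$ is constant.* Let $j$ report $P$. The report $[a'b']$ shows that $v_i(b')=1$. Thus $[ab']$ gives $i$ all of $b'$ and a share $\alpha(a)$ of $ab'$.

At this profile, $j$'s share of her upper contour set $\{ab,ab',a'b'\}$ is $1-\alpha(a)$. By loving $b'$, she could obtain at least $1-\alpha(b')$ of that set. Hence $\alpha(a)\le\alpha(b')$. This applies to any two items of different types, so all values equal one number $\alpha$.

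*Against $P$, we have $v_i(b)\le\alpha$.* Let $i$ report $[a'b]$, which gives her $v_i(b)$ of $b$. Agent $j$ could obtain $1-\alpha$ of $ab$ by reporting $[ab]$. By Lemma 1(b), she obtains at least this much under $P$.

*The number $\alpha$ is $0$ or $1$.* Let $i$ report $Q$ and $j$ report $P$. By Lemma 1(b) and the comparison with $[ab']$, agent $i$ receives at least $\alpha$ of $ab'$. This accounts for her whole share of $a$. Symmetrically, $j$ receives $1-\alpha$ of $ab$.

There remain $\alpha$ units of $b$ and $1-\alpha$ units of $b'$ to pair with $a'$. Agent $i$ has $1-\alpha$ units of $a'$ and prefers $b$ with it, while $j$ prefers $b'$. As they cannot trade, $i$ receives $\min(\alpha,1-\alpha)$ of $a'b$. Her share of $Z=\{a'b,ab,ab'\}$ is therefore

$$\alpha+\min(\alpha,1-\alpha).$$

Now let $i$ report $Q'$, for which $Z$ is an upper contour set. The report $[ab']$ shows that $v_j(a)=1$, so under $P$ agent $j$ receives all of $a$. Hence $i$'s share of $Z$ is at most $v_i(b)\le\alpha$. By sd-strategyproofness, $\min(\alpha,1-\alpha)=0$.

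*Arbitrary plain reports.* Finally, let $j$ make any plain report with best bundle $x\in E$. Let $i$ love $o\in x$ and rank the items of $E$ first. By Lemma 2(b), only $i,j$ hold $o$. By Lemma 1(a), $j$'s share is still $1-\alpha$. Thus $v_i(o)=\alpha$. The reverse statement is symmetric. ∎

Say that $i$ *beats* $j$ if $\alpha=1$, and that $j$ beats $i$ otherwise. This depends only on the other agents' reports. An agent is free at a spread profile exactly when she beats everyone else there.

A *step* between spread profiles for $i$ changes one agent's report and at most one item of that agent's best bundle.

**Lemma 7.** *If $i$ beats both $k$ and $j$, she still beats both after a step by $k$.*

*Proof.* She still beats $k$, because that contest does not depend on $k$'s report. Assume $j\ne k$. Since $p\ge2$, some item $c$, of type $t$, is loved by $k$ both before and after the step. Let $o$ be an item of another type loved by $j$.

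Let $i$ report a probe with edge from the type of $o$ to $t$, and with $c$ first in $\pi$. Choose it so that its best bundle consists of $o$ and the originally unloved items of the other types.

Before the step, she receives all of this bundle by Lemma 1(b). Lemma 2(b), applied to the agents other than $i,k$, shows that $k$ receives all of $c$. By Lemma 1(a), this remains true after the step.

After the step, $v_i(c)=1$ because $i$ beats $k$. By Lemma 3, every bundle she holds contains $o$ or $c$. She holds none of $c$, so she receives all of $o$. Hence she beats $j$. ∎

Any two spread profiles for $i$ are connected by steps, because exchanges with the unloved item of a type generate all permutations of that type. For the same reason, steps by two given agents connect any two spread profiles that agree on everyone else.

Now take plain reports with pairwise disjoint best bundles for all $m$ agents. The relation "beats" is a tournament. We show that it has no cycle of length three.

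Suppose three agents form a cycle, and fix everyone else's report. The three still form a cycle under any other plain reports that keep all best bundles disjoint. Otherwise one of them would beat the other two, and Lemma 7 would carry this back to the original profile.

Choose a type, and let $a,b,c$ be its three items not loved by the fixed agents. Let all three agents rank these items first, in the order $a,b,c$, keeping their original rankings of the other types. Call this profile $R^*$.

Let any one of them, $k$, switch to $b,a,c$. Call the other two $i,j$. The reports of the agents other than $i,j$ have disjoint best bundles, so one of the two beats the other, say $i$. The profile of the agents other than $i$ is spread, and so is the profile of those other than $j$.

Thus $i$ receives all of $a$. Since $j$ loses to $i$, the cycle property shows that she beats $k$, so $v_j(b)=1$. By Lemma 1(a), her share of $\{a,b\}$ is one. Agent $k$ therefore holds neither $a$ nor $b$. By Lemma 1(a), the same is true at $R^*$.

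This applies to each of the three agents. By Lemma 2(a), at $R^*$ they also hold no item of this type outside $\{a,b,c\}$. So each receives all of $c$, which is impossible.

A tournament without three-cycles is transitive, so some agent $i$ beats everyone. By Lemma 7 and connectivity, she is free at every spread profile. ∎

### Proof of Theorem 2

Sufficiency is Proposition 1. For necessity, we show that every stage continues as a sequential dictatorship. We use induction on the number $m$ of remaining agents, simultaneously for all domains in the theorem. The case $m=1$ is immediate.

We use the following observation. Suppose an agent can obtain the whole of each bundle in a box $B$, and no share of any item outside it. By sd-strategyproofness, every bundle she holds lies in $B\cap U(\succ,y)$ for all $y\in B$. So her report has a best bundle in $B$, and she receives all of it.

It therefore suffices to find an agent who is always free. By Propositions 2 and 3, some agent $i$ is free whenever the others report CP-nets. Suppose she is blocked at some profile. Choose such a profile with the smallest set $K$ of agents whose reports are not CP-nets, and fix those reports. Then $K\ne\emptyset$. Let $J$ consist of the agents outside $K\cup\{i\}$.

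**The allocations of $K$.** For $K'\subsetneq K$, let $\Omega(K')$ be the domain in which all agents may report CP-nets, and members of $K'$ may also use their fixed reports. By minimality, $i$ is always free on $\Omega(K')$. By induction, the mechanism on $\Omega(K')$ is a sequential dictatorship beginning with $i$.

These dictatorships name the same next picker whenever the reports seen so far belong to both domains. Indeed, she is the agent who receives the best remaining bundle when all agents yet to pick report one fixed CP-net.

Let $i$ and the members of $J$ report CP-nets. For $k\in K$, let $B_k$ be the box offered to $k$ by the dictatorship on $\Omega(K\setminus\{k\})$, with the other members of $K$ using their fixed reports. With CP-net reports, $k$ can obtain every bundle of $B_k$ and no outside item. By Lemma 1(a), no other report obtains an outside item either. By the observation above, her fixed report gives her its best bundle in $B_k$.

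This proves (B1). For (B2), let $j\in J$ switch between two CP-nets that love $c$. Whether $j$ picks before $k$ does not depend on $j$'s report. If she does, $c$ is unavailable to $k$ under both reports. If she does not, $B_k$ is unchanged.

Thus the members of $K$ are bystanders, and $i$ is blocked at a spread profile of $J$.

**Choosing the reports of $J$.** Fix $k_0\in K$ and a remaining bundle $z$ that is maximal for her among the remaining bundles. Assign to the members of $J$ pairwise disjoint bundles that avoid the items of $z$. In each type $t$, give each member the following target ranking:

1. her assigned item;
2. the unassigned items, with $z_t$ last;
3. the items assigned to other members of $J$.

We can reach these rankings while keeping $i$ blocked. Fix a type $t$. All reports in $J$ are plain, so $t$ is usable, and $|L_t|=|J|$. Apply Lemma 5 until everyone is settled. The process ends because each application either settles another agent or, with the settled set unchanged, reduces the number of live items of type $t$.

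All types other than $t$ now have their target rankings. Repeat with a type $t'\ne t$. Each agent's only live item of type $t'$ is her first, so these revisions leave her ranking of $t'$ unchanged. We arrive at the target profile.

**The contradiction.** At this profile, let $i$ make a plain report with best bundle $z$. Members of $J$ hold no item of $z$ by Lemma 2(a), and members of $K$ hold none by (B1). So $i$ can obtain all of $z$.

Since she is blocked, there is an item $o\notin z$, of some type $s$, with $v_i(o)<1$. Let her report a CP-net with edges from $s$ to every other type, as follows:

- Type $s$ has $o$ first and $z_s$ second.
- For each $t\ne s$, row $o$ begins with an item other than $z_t$, and row $z_s$ begins with $z_t$.

Her best bundle is disjoint from $z$. Her upper contour set at $z$ consists of $z$ and bundles containing $o$. She receives a full unit of this set and less than a unit of $o$, so she holds $z$.

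We finish by showing that some member of $K$ receives the whole of an item of $z$. If $z\in B_{k_0}$, then maximality implies that $k_0$ receives $z$. Otherwise, an earlier picker in the dictatorship on $\Omega(K\setminus\{k_0\})$ takes some $z_t$. This picker is not $i$.

Nor is she a member $j$ of $J$. By her ranking, $j$ takes $z_t$ only if every other remaining item of type $t$ is loved by another member of $J$. Those members have not yet picked. The number of remaining items would then be at most one more than the number of members of $J$ who pick after $j$. This is too few, since $j$ and $k_0$ also remain.

So the picker is some $k\in K\setminus\{k_0\}$. The reports preceding her turn belong to both $\Omega(K\setminus\{k_0\})$ and $\Omega(K\setminus\{k\})$, so her box is $B_k$. She therefore receives this same pick in the actual assignment, including all of $z_t$. This contradicts the fact that $i$ holds $z$.

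Hence $i$ is always free, and the induction is complete. ∎
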